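# Bearing-Only Formation Tracking Without Rigidity Preservation, and Its Exact Leader Speed Limit for Balanced Formations

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether the speed of the leaders, and not only their acceleration, limits bearing-only formation tracking. We study the double-integrator core of a communication-free law of Song, Liu, and Feng, which feeds back bearing errors, bearing rates, and the signs of those rates with gains $k_p$, $k_v$, and $\gamma$. Its known guarantee is local and holds for every $k_v>0$. We assume an undirected graph, a uniquely determined target, translating leaders of bounded acceleration, and a $\gamma$ that dominates this acceleration at the target. Solutions are continued through collisions in the Filippov sense.

For large $k_p$, practical tracking is shown to hold on a region whose radius grows linearly in $k_p$, with no need to preserve rigidity. It holds globally if the leader speed stays below an explicit multiple of $k_v$. For balanced formations, in which the desired bearings at each follower sum to zero, the speed limit is exactly $hk_v$, where $h$ is the Cheeger constant of the leader–follower graph. Above it, leaders with arbitrarily small acceleration can make the errors unbounded. A linearly growing $k_v$ removes the limit for every target. With a scheduled switching gain, the convergence results extend to collision-free motions of uncertain Euler–Lagrange followers.

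**Index Terms**—Bearing-only formation, bearing rigidity, Cheeger constant, Fermi acceleration, multi-agent systems.

## I. Introduction

Bearing-only formation control coordinates agents that can see the directions of their neighbors but can neither measure distances nor exchange messages. Bearing rigidity [1] and localizability [2] describe when such directions determine a formation. Tracking laws for leaders of constant velocity were obtained in [3] and made robust to disturbances in [4].

Accelerating leaders are harder to follow. The design in [5] opposes their acceleration with the signs of the bearing rates, assuming that the moving formation stays sufficiently rigid. The scheme in [6] handles Euler–Lagrange (EL) agents but uses communication. Song, Liu, and Feng [7] treated EL followers without communication and replaced the rigidity assumption by a restriction on the initial state. Their result is local, and they leave the relaxation of this restriction open.

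A subsequent paper [8] obtains global tracking with a different, switched controller that first acquires a rigidity margin. It covers planar double integrators on graphs containing a Henneberg-type subgraph, and it assumes bounded leader velocity and no collisions.

In [7], the gain conditions involve the leaders' acceleration but neither their speed nor the bearing-rate gain $k_v$. Yet for unit masses $k_v$ has the dimension of a speed. This suggests a question that, to our knowledge, has not been raised: *does the law have a speed limit, and what determines it?* Three difficulties arise.

- (C1) Far from the target, rigidity may be weak or absent, so the Lyapunov function of [7] may increase.
- (C2) Different groups of followers may oscillate on unrelated scales.
- (C3) A matching divergence result must control a whole network, with discontinuous forces, over infinitely many oscillations.

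The contributions, compared with earlier work in Table I, are as follows. They hold in every dimension under Assumptions 1–2 below.

1) For large $k_p$, the unmodified core of the law in [7] attracts a region of radius proportional to $k_p$, even if the leader velocity is unbounded. It is global below an explicit leader speed.

2) For balanced formations and large $k_p$, the speed limit equals $k_v$ times the Cheeger constant. It does not depend on the rigidity margin or on the acceleration bound. One divergent example is collision-free and rigid at all times, so the restriction in [7] cannot simply be dropped.

3) Letting $k_v$ grow linearly in time gives global tracking with no speed bound. The planarity, subgraph, and bounded-velocity requirements of [8] are thereby removed, at the price of an unbounded gain.

**Table I. Bearing-only tracking of accelerating leaders**

| Work | Dimension and graph | Leader velocity | Initial states |
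|---|---|---|---|
| [7] | Any localizable | Bounded | Near the target |
| [8] | Planar, Henneberg-type subgraph | Bounded | All, if no collision occurs |
| Theorem 1 | Any localizable | May be unbounded | Radius proportional to $k_p$ |
| Theorem 2 | Any localizable | Below a limit, exact if balanced | All |
| Theorem 3 (growing $k_v$) | Any localizable | May be unbounded | All |

Several ideas are borrowed. The first-order form in Section II-C comes from the theory of Hessian-driven damping [9], [10]. The divergence mechanism is Fermi acceleration, as for a ball bouncing on a moving plate [11]. Isoperimetric constants appear in sufficient synchronization conditions for signum-coupled networks [12], and the level-set estimates used here are standard for Cheeger constants [13].

Section II states the problem, Section III gives the results, Section IV works out examples, and Section V concludes.

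*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\hat z=z/\|z\|$, and $P_g=I-gg^T$. The vector $\mathbf 1z$ stacks one copy of $z$ per follower. $\operatorname{SGN}$ is the componentwise set-valued sign. Differential relations hold almost everywhere (a.e.).

## II. Preliminaries and Problem Statement

### A. Model and Dynamics

The leaders translate in $\mathbb R^d$, $d\ge2$, with a common velocity $v_r$ and acceleration $a=\dot v_r$. The $n_f$ followers obey
$$M_i(p_i)\ddot p_i+C_i(p_i,\dot p_i)\dot p_i+G_i=u_i. \tag{1}$$
Here $M_i\succ0$, the matrix $\dot M_i-2C_i$ is skew symmetric, and $M_i\dot\eta_i+C_i\eta_i+G_i=Y_i\Theta_i$ with a known continuous regressor $Y_i$ and unknown constant $\Theta_i$.

Let $v_i=\dot p_i$ and $g_{ij}=(p_j-p_i)/\|p_j-p_i\|$. The law of [7] is
$$\begin{aligned}
\phi_i&=\sum_{j\in\mathcal N_i}\big[k_p(g_{ij}-g_{ij}^*)+k_v\dot g_{ij}+\gamma P_{g_{ij}}\operatorname{sgn}\dot g_{ij}\big],\\
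u_i&=\phi_i+Y_i\hat\Theta_i-\beta\operatorname{sgn}(v_i-\eta_i),\\
\dot\eta_i&=\phi_i,\qquad \dot{\hat\Theta}_i=-\Lambda_iY_i^T(v_i-\eta_i),
\end{aligned}\tag{2}$$
with positive gains, where $\hat\Theta_i$ estimates $\Theta_i$. On the surface $v_i=\eta_i$ it reduces to the *core*
$$\dot p_i=v_i,\qquad \dot v_i=\phi_i. \tag{3}$$
We analyze (3) and return to (1) in Corollary 1.

### B. Graph Theory and Formation Configuration

The undirected sensing graph has $m$ edges, each with at least one follower as an endpoint. Let $x=p_f-p_f^*$ be the position error. After the edges are oriented, their displacement vectors are $e_k=e_k^*+R_kx$, with constant $e_k^*\ne0$ and bearings $g_k$. A *collision* means that $e_k=0$ for some $k$.

Set $\bar R=\operatorname{col}(R_k)$, $\mathcal B_{ff}=\sum_kR_k^TP_{g_k}R_k$, and $\lambda^*=\lambda_{\min}(\mathcal B_{ff}^*)$, where a star denotes the target. Define
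$$U(x)=\sum_k\big(\|e_k\|-g_k^{*T}e_k\big),\qquad \kappa=\min_{\|x\|=1}\sum_k\big(\|R_kx\|-g_k^{*T}R_kx\big).$$
The function $U$ is convex, $U(0)=0$, and $U$ is Lipschitz with constant $Q=2\sqrt m\|\bar R\|$.

**Lemma 1.** One has $\kappa\ge\lambda^*/(2\sqrt2)$. For every $q\in\partial U(x)$,
$$q^Tx\ge U(x)\ge\max\Big\{\frac{\lambda^*\|x\|^2}{2\max_k\|e_k\|},\ \kappa\|x\|-2\sum_k\|e_k^*\|\Big\}. \tag{4}$$

*Proof:* For a unit vector $g$, $\|e\|-g^Te\ge\|P_ge\|^2/(2\|e\|)$. Summing with $e=e_k$ gives the quadratic bound, which is due to [3]. Summing with $e=R_kx$ and using $\|R_k\|\le\sqrt2$ gives the bound on $\kappa$. The other inequalities follow from convexity and the triangle inequality. ∎

For a set $S$ of followers, let $\partial S$ be the set of edges joining $S$ to any other agent, including leaders. The *Cheeger constant* is
$$h=\min_{S\ne\emptyset}\frac{|\partial S|}{|S|}.$$
If $\lambda^*>0$, then $h>0$, since translating a set with $\partial S=\emptyset$ changes no bearing.

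The target is *balanced* if $\sum_{j\in\mathcal N_i}g_{ij}^*=0$ for every follower $i$. Patches of the square, triangular, or cubic lattice that are bordered by leaders are balanced.

### C. Nonsmooth Analysis

Put $q=\bar R^T(g-g^*)$ and $f=\sum_kR_k^Tf_k$, where $f_k\in\gamma P_{g_k}\operatorname{SGN}(P_{g_k}\dot e_k)$. Then (3) reads
$$\ddot x=-k_pq-k_v\dot q-f-\mathbf 1a. \tag{5}$$
In the variable $w=\dot x+k_vq$, this becomes
$$\dot x=w-k_vq,\qquad \dot w=-k_pq-f-\mathbf 1a. \tag{6}$$

At collision-free states, the admissible tuples $(g_k,f_k)_k$ are determined by $(x,w)$. At the other states, we admit the closed convex hull of their limits. The resulting map is bounded and upper semicontinuous, with compact convex values. Hence solutions of (6) exist on $[0,\infty)$ from every initial state [14]. They include all collision-free Filippov solutions of (3), and "solution" always has this meaning below.

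Let $C_0=(1+\sqrt d)\sqrt2\,k_vQ$. Every admissible tuple satisfies
$$\begin{gathered}
\|g_k\|\le1,\quad g_k^Te_k=\|e_k\|,\quad \|f_k\|\le\gamma\sqrt d,\quad f_k^TR_kw\ge-\gamma C_0,\\
e_k\ne0\ \Longrightarrow\ f_k^Te_k=0,\quad f_k^TR_kw\ge\gamma\|P_{g_k}R_kw\|-\gamma C_0 .
\end{gathered}\tag{7}$$
Without collisions, this follows from $f_k^T\dot e_k=\gamma\|P_{g_k}\dot e_k\|_1$ and $R_kw=\dot e_k+k_vR_kq$. The relations are preserved by limits and convex combinations. In particular, $q\in\partial U(x)$ and $\|f\|\le F:=\gamma\sqrt{md}\,\|\bar R\|$.

We use the chain rule $\frac{d}{dt}\Phi(x)=q^T\dot x$ for convex Lipschitz $\Phi$ and any $q\in\partial\Phi(x)$. It holds because $\Phi(x(\cdot))-q^Tx(\cdot)$ is minimal at the time considered.

### D. Problem Statement

**Assumption 1.** The target is uniquely determined, that is, $\lambda^*>0$.

**Assumption 2.** $\|a(t)\|\le\delta_a$ for some $\delta_a>0$, and $\gamma\sqrt{\lambda^*}>A:=\sqrt{n_f}\,\delta_a$.

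Both assumptions involve rigidity at the target only. A solution *tracks* if it is eventually collision-free, $\dot x\to0$, and $x$ converges to a limit $x_\infty$ with
$$\|x_\infty\|\le\frac{4\bar e\,(F+A)}{k_p\lambda^*},\qquad \bar e=\max_k\|e_k^*\|. \tag{8}$$
This is practical tracking as in [7].

A leader motion has *spread at most* $\bar v$ if $\|v_r(t)-c\|\le\bar v$ for all $t$ and some constant $c$. Since (6) depends only on $a$, we take $c=0$.

*Problem:* Fix $k_v$, $\gamma$, and $\delta_a$. For large $k_p$, determine the spreads $\bar v$ for which every solution tracks.

## III. Main Results

### A. Tracking Without Rigidity Preservation

The first lemma addresses (C1). It is stated for a general potential because it is needed again for (C3).

**Lemma 2 (Dissipation).** Let $\Phi\ge0$ be convex and $Q$-Lipschitz, with $\Phi(0)=0$. Fix $\theta\in(0,1/3)$ and $\ell>0$, and put $r=\theta\ell/(12Q)$. Suppose that all subgradients at points with $\|x\|\ge r$ have norm at least $\sigma>0$. Let
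$$\dot x=w-k_vq+\Delta_1,\qquad \dot w=-k_pq+\Delta_2,\qquad q\in\partial\Phi(x),$$
where $\|\Delta_1\|\le B/k_p$, $\|\Delta_2\|\le B$, and $w^T\Delta_2\le A\|w\|+B$. Put $H=\Phi+\|w\|^2/(2k_p)$.

For $k_p$ above a threshold that depends only on $Q,A,B,k_v,\theta,\ell,\sigma$, the condition
$$A\sqrt{2H(0)/k_p}\le(1-3\theta)k_v\sigma^2 \tag{9}$$
implies
$$H(t)\le\max\{(1+\theta)H(0)-\theta k_v\sigma^2t,\ (1+\theta)\ell\}. \tag{10}$$

*Proof:* See Appendix A.

By continuity, there is $r_0>0$ such that $0<\|e_k\|\le2\bar e$ and $\gamma\sqrt{\lambda_{\min}(\mathcal B_{ff})}>A$ whenever $\|x\|\le r_0$. Let $\sigma_0=\min_{\|x\|=r_0}U(x)/r_0>0$. By convexity, $U(x)\ge\sigma_0\|x\|$ for $\|x\|\ge r_0$. The next lemma is essentially the local argument of [7].

**Lemma 3 (Terminal phase).** Let $k_v\ge0$ be constant or affine in $t$. Under Assumptions 1–2, a solution that eventually remains in $\|x\|\le r_0$ tracks.

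*Proof:* In this ball, (5) holds and $\dot x^T\dot q\ge0$. Hence, for some $c>0$,
$$\frac{d}{dt}\Big(\tfrac12\|\dot x\|^2+k_pU\Big)\le-\gamma\sqrt{\dot x^T\mathcal B_{ff}\dot x}+A\|\dot x\|\le-c\|\dot x\|.$$
Thus $\dot x$ and $\dot q$ are integrable, and $x$ converges. The energy also converges, so $\|\dot x\|$ has a limit, which must be zero.

Since $k_v=O(t)$, there are times $t_j\to\infty$ with $\int_{t_j}^{t_j+1}k_v\|\dot q\|\,dt\to0$. Integrating (5) over these intervals gives $k_p\|q_\infty\|\le F+A$. Now (4) yields (8). ∎

**Theorem 1 (Region of attraction).** Let Assumptions 1–2 hold, and fix $k_v>0$ and $\varepsilon\in(0,1)$. For all sufficiently large $k_p$ and every leader motion, every solution with
$$\sqrt{\|w(0)\|^2+2k_pU(x(0))}\le(1-\varepsilon)\frac{\kappa^2k_vk_p}{\sqrt{n_f}\,\delta_a} \tag{11}$$
tracks. The threshold on $k_p$ does not depend on the leader motion or the initial state.

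*Proof:* By (7), Lemma 2 applies to (6) with $\Phi=U$, $\Delta_1=0$, $\Delta_2=-f-\mathbf 1a$, and $B=F+A+m\gamma C_0$.

Choose $\theta$ and $\sigma<\kappa$ with $(1-3\theta)\sigma^2\ge(1-\varepsilon)\kappa^2$. By (4), the subgradient condition holds for a large level $\ell_1$. Condition (11) implies (9), so eventually $H\le2\ell_1$.

Apply the lemma again from that time, with $\ell=\sigma_0r_0/2$ and $\sigma=\min_{\|x\|=r}U(x)/r>0$. Since $\ell_1$ is independent of $k_p$, condition (9) holds for large $k_p$. Eventually $U\le\sigma_0r_0$, and hence $\|x\|\le r_0$. Lemma 3 completes the proof. ∎

Since $U\le Q\|x\|$, the region (11) contains all position and velocity errors up to a constant multiple of $k_p$. This includes non-rigid configurations.

### B. The Leader Speed Limit

Let $y=w+\mathbf 1v_r$ and $H_c=U+\|y\|^2/(2k_p)$. By (6),
$$\dot H_c=-k_v\|q\|^2-v_r^T\sum_iq_i-f^Ty/k_p. \tag{12}$$
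The leaders now enter through their velocity, which competes directly with $k_v$. The following two results address (C2) and (C3).

**Lemma 4 (Decay at high energy).** Let Assumptions 1–2 hold. Suppose that $\bar v<\kappa k_v/\sqrt{n_f}$, or that the target is balanced and $\bar v<hk_v$. For each $c_0>0$ there is $c_1>0$ such that, for all large $k_p$ and all leader motions with $\|v_r\|\le\bar v$,
$$H_c(t)\ge c_0k_p\ \Longrightarrow\ H_c(t+1)\le H_c(t)-c_1 .$$

*Proof:* See Appendix B.

**Proposition 1 (Fermi acceleration).** Let Assumptions 1–2 hold, let the target be balanced, and let $\bar v>hk_v$. For every sufficiently large $k_p$, there are a leader motion with $\|v_r\|\le\bar v$ and $\|a\|\le\delta_a$, and a solution starting from a collision-free state, for which $x$ and $\dot x$ are both unbounded.

*Proof:* See Appendix C.

**Theorem 2 (Speed limit).** Let Assumptions 1–2 hold, and fix $k_v>0$ and $\bar v$. For all sufficiently large $k_p$, the following statements hold.

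(i) If $\bar v<\kappa k_v/\sqrt{n_f}$, then every solution tracks, for every leader motion of spread at most $\bar v$.

(ii) If the target is balanced, the same is true whenever $\bar v<hk_v$.

(iii) If the target is balanced and $\bar v>hk_v$, then some leader motion of spread at most $\bar v$ admits a solution with unbounded errors.

*Proof:* In cases (i) and (ii), Lemma 4 shows that every solution reaches $H_c<c_0k_p$. At that time,
$$\|w\|^2+2k_pU\le4c_0k_p^2+2n_f\bar v^2.$$
For small fixed $c_0$ and large $k_p$, this implies (11) with $\varepsilon=1/2$, and Theorem 1 applies. Statement (iii) is Proposition 1. ∎

*Remark 1:* The constant has a mechanical interpretation. When a group $S$ flies past the other agents, $|\partial S|$ bearings reverse. The term $k_v\dot g$ then lowers the speed of the group by $2k_v|\partial S|/|S|$. By reversing their velocity between passages, the leaders add $2\bar v$. A smaller $\delta_a$ only means that the flights must be longer. The most weakly attached group sets the limit.

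### C. Removing the Limit, and EL Followers

**Theorem 3 (Growing gain).** Let Assumptions 1–2 hold. Let all followers use $k_v(t)=k_0+k_1t$, where $k_0\ge0$ and $k_p>k_1>(F+A)/\sigma_0$. Then every solution tracks, whether or not $v_r$ is bounded.

*Proof:* Now (6) holds with $k_p-k_1$ in place of $k_p$. The function $W_0=\|w\|^2+2(k_p-k_1)U$ satisfies $\dot W_0\le2(F+A)\sqrt{W_0}$. Therefore $\|w\|\le\sqrt{W_0(0)}+(F+A)t$. When $\|x\|\ge r_0$, (4) gives
$$\frac{d}{dt}\|x\|\le\sqrt{W_0(0)}+(F+A-k_1\sigma_0)t,$$
which is below $-1$ for large $t$. Hence $x$ eventually remains in $\|x\|\le r_0$, and Lemma 3 applies. ∎

**Corollary 1 (EL followers).** Consider (1)–(2) with $\eta_i(0)=v_i(0)$ and $\|\Theta_i-\hat\Theta_i(0)\|<\vartheta$. Replace $\beta$ by the locally computable gain $\beta_i=\beta+\|\phi_i\|+\vartheta\|Y_i\|$. Then every collision-free solution solves (3). Consequently, Theorem 1, Theorem 2(i)–(ii), and Theorem 3 apply to it.

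*Proof:* Put $\varsigma_i=v_i-\eta_i$. The properties of (1) give
$$\frac{d}{dt}\tfrac12\varsigma_i^TM_i\varsigma_i\le\big(\|\phi_i\|+\|Y_i\|\,\|\Theta_i-\hat\Theta_i\|-\beta_i\big)\|\varsigma_i\|.$$
While $\|\Theta_i-\hat\Theta_i\|<\vartheta$, the right side is nonpositive. Then $\varsigma_i$ stays zero and $\hat\Theta_i$ stays constant, so the strict inequality persists. ∎

## IV. Illustrative Examples

### A. Case 1: One Follower

Place four leaders at $(\pm1,\pm b)$, with $0<b\le1$, and let one follower observe them all. Its target is the origin. This formation is balanced, with $h=4$ and $\lambda^*=4b^2/(1+b^2)$. The speed limit is therefore $4k_v$, however small the rigidity margin is.

Here the divergent solution can be taken on the vertical axis. Indeed, the inclusion is convex-valued and invariant under reflection in that axis, and the leader strategy of Appendix C then keeps $v_r$ vertical. The follower stays at distance at least $1$ from every leader. Since the leaders are not collinear, $\mathcal B_{ff}(t)\succ0$ for all $t$.

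For a unit point mass with $\hat\Theta(0)=0$ and $\eta(0)=v(0)$, this motion also solves the full law (2) for every $\beta$. The theorem of [7] thus becomes false if its initial-condition restriction is deleted, even when collisions and loss of rigidity are excluded.

### B. Case 2: A Lattice

Let the followers occupy $\{1,\dots,N\}^d$. Let the leaders be their remaining lattice neighbors, and use nearest-neighbor edges. The target is balanced.

Assumption 1 holds. A null vector of $\mathcal B_{ff}^*$ has constant transverse components along each axis-parallel lattice line, and every such line ends at leaders.

In each of the $d$ directions, a set $S$ meets at least $|S|/N$ lines, and each of these lines contains at least two edges of $\partial S$. Thus $|\partial S|\ge2d|S|/N$, with equality for the whole block. The speed limit is exactly $2dk_v/N$, which equals $4k_v/\sqrt{n_f}$ in the plane.

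## V. Conclusion

The core of the law in [7] does not need rigidity along its trajectories, but its global behavior depends on the leaders' speed. For balanced formations and large $k_p$, the limit is $hk_v$.

Several points remain open. The exact limit for unbalanced targets and the case $\bar v=hk_v$ are not determined. The threshold on $k_p$ in Theorem 2 comes from a compactness argument and is not explicit. Finally, with several followers, the divergent solutions may pass through collisions, so the limit for collision-free motions alone could be higher.

## Appendix A. Proof of Lemma 2

Let $\alpha=6k_v\sigma^2/\ell$ and $\chi(x)=\alpha x/\sqrt{1+\|x\|^2/r^2}$. Its Jacobian is symmetric and satisfies $0\preceq D\chi\preceq\alpha I$. On $\|x\|\le r$, one has $D\chi\succeq(\alpha/3)I$. Moreover, $|\chi^Tq|\le\alpha rQ=\theta k_v\sigma^2/2$.

Set $V=H-\chi^Tw/k_p$. Differentiating, and applying Young's inequality to $w^TD\chi\,(k_vq-\Delta_1)$, gives
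$$\dot V\le-k_v\|q\|^2-\frac{w^TD\chi\,w}{2k_p}+\frac{\theta k_v\sigma^2}{2}+A\sqrt{2H/k_p}+O(1/k_p).$$
Suppose that $H\ge\ell$. If $\|x\|\ge r$, the first term is at most $-k_v\sigma^2$. Otherwise $\Phi\le\ell/2$, so $\|w\|^2\ge k_p\ell$, and the second term is at most $-k_v\sigma^2$. For large $k_p$, therefore,
$$\dot V\le-(1-\theta)k_v\sigma^2+A\sqrt{2H/k_p}\qquad\text{when }H\ge\ell .$$
In the same region, $|V-H|\le\epsilon H$ with $\epsilon=\alpha r\sqrt{2/(k_p\ell)}$. Take $k_p$ so large that $\epsilon<1$, that $(1+\epsilon)/(1-\epsilon)\le1+\theta$, and that (9) holds with $\ell$ in place of $H(0)$.

Consider a maximal interval on which $H>\ell$, and let $t_0$ be its left end. Either $t_0=0$ or $H(t_0)=\ell$. As long as $A\sqrt{2H/k_p}\le(1-2\theta)k_v\sigma^2$, we have $\dot V\le-\theta k_v\sigma^2$, and hence
$$H(t)\le(1+\theta)H(t_0)-\theta k_v\sigma^2(t-t_0).$$
Since $\sqrt{1+\theta}\,(1-3\theta)<1-2\theta$, the condition persists throughout the interval. This proves (10). ∎

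## Appendix B. Proof of Lemma 4

Suppose that the claim fails. After shifting time, there are solutions indexed by $\nu$, with $k_p\to\infty$, $H_c(0)\ge c_0k_p$, and $H_c(1)-H_c(0)>-1/\nu$. Limits below are taken along subsequences.

On $[0,1]$, the bounded functions $q^\nu$ converge weak-* to some $q$. The velocities $v_r^\nu$ converge uniformly by the Arzelà–Ascoli theorem. By (7), $f^Ty$ is bounded below. Thus (12) and weak lower semicontinuity give
$$\int_0^1\Big(k_v\|q\|^2-\bar v\sum_i\|q_i\|\Big)dt\le0. \tag{13}$$
We show that the integrand is positive a.e.

*Limits of the followers.* Let $L_i=\|(x_i(0),y_i(0))\|/k_p$. From (6), we have $\dot x_i=y_i+O(1)$ and $\dot y_i=-k_pq_i^\nu+O(1)$. There are two cases.

- If $L_i$ is bounded, then $(x_i,y_i)/k_p$ converges uniformly to $(X_i,\dot X_i)$, where $\ddot X_i=-q_i$.
- If $L_i\to\infty$, then $x_i/(k_pL_i)$ converges uniformly to an affine function $X_i$ that is not identically zero.

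Put $S(t)=\{i:X_i(t)\ne0\}$. Followers of the second kind belong to $S(t)$ for a.e. $t$. The derivative of an absolutely continuous function vanishes a.e. on its zero set. Hence, for a.e. $t$,
$$\begin{aligned}
i\notin S(t)&:\quad x_i/k_p\to0,\quad \dot X_i=0,\quad q_i=0;\\
i\in S(t)&:\quad \liminf\|x_i\|/k_p>0,\quad \hat x_i\to\hat X_i .
\end{aligned}$$

The set $S(t)$ is nonempty a.e. This is clear if some $L_i\to\infty$. Otherwise $\dot H_c$ is bounded, so $\liminf H_c(t)/k_p\ge c_0$, which excludes $X(t)=\dot X(t)=0$.

We use the following consequence of Fatou's lemma. If $b(t)$ is bounded and measurable, an a.e. lower bound on $\liminf b^Tq^\nu$ also bounds $b^Tq$ from below.

*General targets.* The same dichotomy applies to the whole vector $x$. It shows that, for a.e. $t$, $\|x\|\to\infty$ and $\hat x$ converges to a unit vector $b(t)$. By (4), $\liminf b^Tq^\nu\ge\kappa$, so $\|q\|\ge\kappa$. The integrand in (13) is then at least $\kappa(k_v\kappa-\bar v\sqrt{n_f})>0$.

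*Balanced targets.* Here $q_i^\nu=\sum_{j\in\mathcal N_i}g_{ji}$. Let $z_i$ be the position of agent $i$ relative to one leader, and write $S=S(t)$. Orienting each boundary edge so that $i\in S$, we obtain
$$\sum_{i\in S}\hat z_i^Tq_i^\nu=\sum_{\{i,j\}\subset S}g_{ji}^T(\hat z_i-\hat z_j)+\sum_{\partial S}g_{ji}^T\hat z_i .$$
Each term of the first sum is nonnegative, because
$$(z_i-z_j)^T(\hat z_i-\hat z_j)=(\|z_i\|+\|z_j\|)(1-\hat z_i^T\hat z_j).$$
Each term of the second sum tends to $1$, because $\|z_j\|/\|z_i\|\to0$. Consequently, $\sum_{i\in S}\hat X_i^Tq_i\ge|\partial S|$.

Since $q$ vanishes outside $S$, the number $M=\sum_i\|q_i\|$ satisfies
$$M\ge|\partial S|\ge h|S|,\qquad \|q\|^2\ge M^2/|S|\ge hM .$$
The integrand in (13) is at least $(hk_v-\bar v)M>0$. Both cases contradict (13). ∎

## Appendix C. Proof of Proposition 1

Constants denoted by $C$ are independent of $k_p$. We choose first $k_p$, then a radius $L$, and then a speed $s$, each sufficiently large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $s\to\infty$ and may depend on $k_p$ and $L$.

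Let $S$ be inclusion-minimal among the nonempty sets with $|\partial S|=h|S|$. By minimality, $S$ is connected. Let $T$ be the set of the other followers.

Measure positions $z_i$ from a point that translates with the leaders, and put $w_j=0$ for leaders. On $\partial S$, orient $g_{ji}$ and $f_{ji}$ with $i\in S$. The means $Z$ and $W$ of $z_i$ and $w_i$ over $S$ satisfy
$$\dot Z=W-k_v\bar g,\qquad \dot W=-k_p\bar g-\bar f-a, \tag{14}$$
where $\bar g=|S|^{-1}\sum_{\partial S}g_{ji}$ and $\bar f=|S|^{-1}\sum_{\partial S}f_{ji}$.

**Step 1: Internal motion.** Put $(\xi_i,\zeta_i)=(z_i-Z,\,w_i-W)$ on $S$ and $(\xi_j,\zeta_j)=(z_j,w_j)$ on $T$. Let $N=\|\xi\|+\|\zeta\|^2/k_p$.

Consider the space of vectors $\xi$ whose $S$-part has mean zero. For a unit vector $n$, define on this space
$$\Phi_n(\xi)=\sum_{\{i,j\}\notin\partial S}\|\xi_i-\xi_j\|+\sum_{\partial S}n^T(\xi_i-\xi_j),$$
where $\xi_j=z_j$ for leaders.

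We claim that $\Phi_n\ge\mu\|\xi\|-C$, with $\mu>0$ independent of $n$. Moving the leaders to the origin changes $\Phi_n$ by a bounded amount. What remains is positively homogeneous and splits into an $S$-part and a $T$-part.

With $S_\tau=\{i\in S:n^T\xi_i>\tau\}$, the $S$-part is at least
$$\int_{\mathbb R}\big(|\partial S_\tau|-h|S_\tau|\big)d\tau .$$
By minimality, this is positive unless all $n^T\xi_i$ vanish. In that case, connectedness makes the $S$-part positive unless $\xi$ vanishes on $S$.

With $T_\tau=\{j\in T:\|\xi_j\|>\tau\}$, the $T$-part is at least
$$\int_0^\infty\big(|\partial(S\cup T_\tau)|-|\partial S|\big)d\tau\ge h\sum_{j\in T}\|\xi_j\| .$$
Compactness in $(n,\hat\xi)$ proves the claim.

Now suppose that
$$\|g_{ji}-n\|\le1/k_p\quad\text{on }\partial S. \tag{15}$$
Projecting (6) onto the space above shows that $(\xi,\zeta)$ obeys the system of Lemma 2, with potential $\Phi_n$ and with $A=B=C$.

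The minimizers of $\Phi_n$ are bounded uniformly in $n$. Move one of them to the origin and subtract the minimum. The lemma then applies with $\theta=1/4$, $\sigma=\mu/2$, and a large $\ell$ independent of $n$ and $k_p$. Its energy satisfies $H\le C(1+N)$ and $N\le C(1+H)$. We obtain constants $D_0$ and $D_1\ge D_0+1$, independent of $n$ and $k_p$, with the following property.

**(I)** If $N\le D_0+1$ at the start of an interval on which (15) holds, then $N\le D_1$ throughout that interval, and $N\le D_0$ after a bounded time.

**Step 2: Cycles and angular momentum.** Define
$$\begin{gathered}
\rho=\|Z\|,\quad \psi=\min\{1,1/\rho\},\quad \omega=\|P_{\hat Z}W\|,\\
J=\|Z\wedge W\|=\rho\omega,\quad E=\tfrac12\|W+v_r\|^2+k_ph\rho .
\end{gathered}$$
A *cycle* starts at a time when
$$\rho=L,\quad \hat Z^TW>0,\quad N\le D_0+1,\quad J\le K_2s,\qquad s:=\sqrt{2E}. \tag{16}$$
The constant $K_2$ is chosen below, independently of $L$ and $s$. The cycle consists of a *flight* in $\rho>L$, followed by a *crossing* of $\rho<L$. The value of $s$ is held fixed during the cycle.

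Let $n$ be the value of $\hat Z$ at the start. The leaders move $v_r$ along a segment to $-\bar vn$ at the rate $\delta=\min\{\delta_a,\gamma h/4\}$, and then hold it. This respects both bounds on their motion.

We work on the longest initial part of the cycle on which
$$N\le D_1+1,\qquad |\sqrt{2E}-s|\le s/10. \tag{17}$$
Steps 3 and 4 improve both bounds strictly, so this part is the whole cycle. Under (17), $\|W\|\le2s$ and $|\dot\rho|\le3s$. On $\partial S$,
$$\|g_{ji}-\hat Z\|\le C\psi,\qquad \|w_i-w_j-W\|\le C\sqrt{k_p}. \tag{18}$$

Let $K=C_1\sqrt{k_p}$, with a large constant $C_1$ independent of $k_p$. Suppose that $J\ge K(\rho+s)$. Then $\rho\ge K/2$, so no edge of $\partial S$ has zero length. By (18),
$$\|P_{g_{ji}}(w_i-w_j)-P_{\hat Z}W\|\le C(\sqrt{k_p}+s/\rho).$$
Since $\omega\ge K(1+s/\rho)$, (7) gives $f_{ji}^TP_{\hat Z}W\ge\gamma\omega/2$. Differentiating $Z\wedge W$ along (14) now yields
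$$\dot J\le-\frac{k_vhJ}{\rho}+\frac{Cs}{\rho}+Ck_p-\frac{\gamma h\rho}{2}+\delta\rho\le-\frac s\rho-\frac{\gamma h\rho}{4}+Ck_p\le-\frac{\gamma h\rho}{8}.$$
The last inequality holds for large $s$, since $s/\rho+\gamma h\rho/8\ge\sqrt{\gamma hs/2}$.

Put $K_1=\max\{1,48K/(\gamma h)\}$ and $K_2=2KK_1$. The function $2K\max\{\rho,K_1s\}$ is at least $K(\rho+s)$, and its derivative is at least $-\gamma h\rho/8$. It is therefore a barrier for $J$, and
$$J\le2K\max\{\rho,K_1s\},\qquad \omega\le2K+K_2s/\rho. \tag{19}$$

**Step 3: Shape of a cycle.** Take $L\ge5K_2$, and put $c=1/(8k_ph)$. For $L\le\rho\le cs^2$, (17) and (19) give $\|W\|\ge0.7s$ and $\omega\le s/4$. Hence $|\hat Z^TW|\ge0.6s$ and $|\dot\rho|\ge s/2$ in this range.

For $\rho\ge cs^2$, (14), (18), and (19) give
$$\frac{d}{dt}(\hat Z^TW)\le-k_ph+C+o(1)\le-k_ph/2 .$$
Thus $\rho$ rises to $cs^2$, stays above that level for a time $O(s)$, and descends to $L$. The flight lasts at least $c's$, where $c'=c/4$, and at most $O(s)$.

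Since $\dot W=O(1)$, the crossing is nearly straight and takes time $O(1/s)$. It ends with $\rho=L$ and $\hat Z^TW>0$. Integrating over these stages gives
$$\int_{\rm cycle}\psi\,dt=O\Big(\frac{\log s}{s}\Big),\qquad \int_{\rm flight}\Big\|\frac{d\hat Z}{dt}\Big\|dt\le\int_{\rm flight}\frac{\omega+C}{\rho}\,dt\le\frac{4K_2}{L}+o(1). \tag{20}$$

For large $L$, (18) and (20) imply that both (15) and $\|\hat Z-n\|\le1/k_p$ hold during the flight. By (I), $N\le D_1$ during the flight, and $N\le D_0$ at its end. During the crossing, $\dot\xi$ and $\dot\zeta$ are $O(1)$, so $N$ changes by $o(1)$. This improves the first bound in (17).

**Step 4: Energy gain.** By (14) and (18),
$$\dot E=k_ph\big(-\hat Z^Tv_r-hk_v\big)-(W+v_r)^T\bar f+O(s\psi).$$
By (7), $f_{ji}$ is orthogonal to $g_{ji}$ whenever its edge has nonzero length. Together with (18) and (19), this gives
$$|(W+v_r)^T\bar f|\le C\sqrt{k_p}+O(s\psi).$$
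By (20), $E=s^2/2+O(s)$ throughout the cycle. This improves the second bound in (17).

Except for an initial time of at most $2\bar v/\delta$, one has $v_r=-\bar vn$ during the flight. Then
$$\dot E\ge k_ph\big(\bar v-\bar v/k_p-hk_v\big)-C\sqrt{k_p}-O(s\psi)\ge1-O(s\psi),$$
because $\bar v>hk_v$ and $k_p$ is large. The cycle therefore increases $E$ by at least $c's-O(\log s)$.

At the end of the cycle, (16) holds again with a new speed $s'\ge s+c'/2$. Finally, (16) can be satisfied at a collision-free initial state: take $\xi$ small and generic, $\zeta=0$, and $W$ a large positive multiple of $Z$. By induction, $s\to\infty$ and the flight heights $cs^2$ are unbounded. Hence $x$ and $\dot x=w-k_vq$ are both unbounded. ∎

## References

[1] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Autom. Control*, vol. 61, no. 5, pp. 1255–1268, 2016.

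[2] S. Zhao and D. Zelazo, "Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions," *Automatica*, vol. 69, pp. 334–341, 2016.

[3] S. Zhao, Z. Li, and Z. Ding, "Bearing-only formation tracking control of multiagent systems," *IEEE Trans. Autom. Control*, vol. 64, no. 11, pp. 4541–4554, 2019.

[4] M. H. Trinh, Q. V. Tran, D. V. Vu, P. D. Nguyen, and H.-S. Ahn, "Robust tracking control of bearing-constrained leader–follower formation," *Automatica*, vol. 131, 109733, 2021.

[5] Z. Song, M. Xie, and H. Huang, "Bearing-only formation tracking control for multi-agent systems with time-varying velocity leaders," *IEEE Control Syst. Lett.*, vol. 8, pp. 2027–2032, 2024.

[6] H. Cheng, M. Guay, S. Wang, and Y. Che, "Collision-free bearing-driven formation tracking for Euler–Lagrange systems," arXiv:2508.09908, 2025.

[7] Z. Song, L. Liu, and G. Feng, "Bearing-only formation tracking control for Euler–Lagrange multi-agent systems without inter-agent communication," arXiv:2609.29049, 2026.

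[8] Z. Song, L. Liu, and G. Feng, "Singular configuration analysis and rigidity margin acquisition for bearing-only formation tracking," arXiv:2612.07041, 2026.

[9] F. Alvarez, H. Attouch, J. Bolte, and P. Redont, "A second-order gradient-like dissipative dynamical system with Hessian-driven damping," *J. Math. Pures Appl.*, vol. 81, pp. 747–779, 2002.

[10] H. Attouch, P.-E. Maingé, and P. Redont, "A second-order differential system with Hessian-driven damping; application to non-elastic shock laws," *Differ. Equ. Appl.*, vol. 4, pp. 27–65, 2012.

[11] L. D. Pustyl'nikov, "Poincaré models, rigorous justification of the second element of thermodynamics on the basis of mechanics, and the Fermi acceleration mechanism," *Russian Math. Surveys*, vol. 50, pp. 145–189, 1995.

[12] M. Coraggio, P. DeLellis, and M. di Bernardo, "Convergence and synchronization in networks of piecewise-smooth systems via distributed discontinuous coupling," arXiv:1905.05863.

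[13] F. R. K. Chung, *Spectral Graph Theory*. American Mathematical Society, 1997.

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Dordrecht: Kluwer, 1988.
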